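\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cP}{\mathcal P}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title{Exact Inference for Instrumented Difference-in-Differences\\ without Moment Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Instrumented difference-in-differences assumes that the instrument is independent of the trend in the untreated outcome, although identification uses only equality of mean trends. Repeated cross-sections reveal no individual's trend, and we ask what the stronger assumption contributes. We show that it makes exact inference possible. Enlarge the Anderson--Rubin threshold by a multiple of the largest double difference in the data, divided by the smallest cell size. The resulting test of a constant effect is valid at every sample size, with no condition on moments, symmetry or instrument strength, and it extends to effects that vary within a known range. Under equality of mean trends alone, every valid test is powerless. The corresponding confidence interval agrees to first order with the Wald interval when the variance is finite, and has length of order $n^{1/\nu-1}$ when the tail index is $\nu\in(1,2)$. At smooth laws with full support we prove matching lower bounds, and we prove that for $\nu\le1$ even a constant effect is not identified.
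\end{abstract}

\section{Introduction}

Exact inference is one of the attractions of a randomly assigned instrumental variable (IV). If the exposure has a constant effect, then the outcome net of that effect has the same distribution at both levels of the instrument. Permutation tests are then valid whatever that distribution is and however weak the instrument, and rank statistics protect their power against long tails \citep{IR}.

The instrumented difference-in-differences (DID) design of \citet{Ye} lets the instrument affect the level of the outcome, and requires it to be independent of the untreated \emph{trend}. Those authors observe that the design can test the sharp null hypothesis of no effect, and they develop large-sample inference. With panel data, an exact test is obtained by permuting individual changes. Their model, however, is one of repeated cross-sections, in which each individual is seen once. The four cells defined by time and instrument can then have four different outcome distributions under the sharp null, so there is nothing to permute. What seems to remain is a linear restriction on four means, and a hypothesis about the means of unrestricted distributions admits no nontrivial test \citep{BS}. Is exact inference possible in this design?

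In this article we show that it is, and we determine how precise it can be. By exact we mean that the error probability is at most its nominal value at every sample size. Independence implies that the four cell distributions, suitably signed, can be coupled so that they sum to zero. A rare large value in one cell must therefore be offset by values of comparable size and frequency elsewhere. We use this to prove that, conditionally on the four sample maxima, the problem reduces to one about bounded variables. The reduction gives a closed-form test with no tuning parameter and no first-order loss against the Wald test. We also prove that the other benefit of ranks is lost: at smooth laws with full support, no valid test has higher local power than the Wald test, and heavy tails slow down every valid procedure. The standard DID is included as a special case.

Later work on the instrumented DID treats heterogeneous effects and staggered exposure \citep{Miyaji,RP} and design-based inference in panels \citep{Picchetti}, again by asymptotic approximation. Finite-sample results for DID and related regressions assume symmetric errors \citep{Halk} or a bound on the variance \citep{CHH}. For a single mean, intervals that are both exact and asymptotically efficient are available given known bounded support \citep{RW,AM} or, most recently, a known bound on a moment of order above two \citep{RM}. We obtain both properties with no known bound on the outcome distribution. Independence of group and trend has been used before to study quantile effects \citep{FY,CLO}, but to our knowledge not to obtain exact tests.

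Our arguments borrow from the theory of risk aggregation. Distributions that admit a coupling with constant sum are called jointly mixable \citep{WW}. The inequality from which we start is a version of the piecewise linear dual bound of \citet{EP}, and \citet{PRWW} showed that for Cauchy distributions the constant sum is not unique. These are results about known distributions. Our contributions are the conditioning argument that turns the inequality into an exact test, and the lower bounds.

Section \ref{sec:setup} states the model and describes its observable content. Section \ref{sec:exact} constructs the test and the confidence interval, Section \ref{sec:opt} gives the lower bounds, and Section \ref{sec:disc} discusses their scope. The supplementary materials contain two extensions and all proofs.

\section{Instrumented DID: Notation, Model, Observable Content}
\label{sec:setup}

We observe $n$ i.i.d.\ copies of $(T,Z,D,Y)$, where the time $T$, instrument $Z$ and exposure $D$ are binary and the outcome $Y$ is real. Covariates are deferred to Section \ref{sec:add}. Write $D_t^{(z)}$ for the potential exposures and $Y_t^{(d)}$ for the potential outcomes, the latter with $Z$ at its actual value. Let
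\[
\Delta=Y_1^{(0)}-Y_0^{(0)},\qquad \tau_t=Y_t^{(1)}-Y_t^{(0)}.
\]
A \emph{cell} is a pair $j=(t,z)$. It has probability $\pi_j=P(T=t,Z=z)$ and sign $s_j=(2t-1)(2z-1)$. Let $E_j$ and $\var_j$ be the mean and variance within cell $j$, and put $\delta_D=\sum_js_jE_jD$ and, when it exists, $\delta_Y=\sum_js_jE_jY$. The following assumptions are those of \citet{Ye}.

\begin{assumption}\label{a1}
(a) $D=D_T^{(Z)}$ and $Y=Y_T^{(D)}$. (b) Every $\pi_j$ is positive. (c) Given $Z$, the time $T$ is independent of the potential exposures and outcomes.
\end{assumption}

\begin{assumption}\label{a2}
(a) $\delta_D\ne0$. (b) $Z$ is independent of $(D_t^{(z)},\Delta,\tau_t:\ t,z=0,1)$. (c) $\operatorname{Cov}(D_t^{(1)}-D_t^{(0)},\tau_t)=0$ for $t=0,1$. (d) $E\tau_0=E\tau_1=\beta_0$.
\end{assumption}

When $Y$ is integrable, these assumptions give $\beta_0=\delta_Y/\delta_D$. The Wald estimator $\hat\beta=\hat\delta_Y/\hat\delta_D$ replaces cell means by sample means. If $EY^2<\infty$, then $\sqrt n(\hat\beta-\beta_0)$ converges in distribution to $N(0,\sigma^2)$, where
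\[
\sigma^2=\delta_D^{-2}\sum_j\var_j(Y-\beta_0D)/\pi_j .
\]

For $b\in\mathbb R$ and $K\ge0$, let $\cP(b,K)$ be the set of laws of $(T,Z,D,Y)$ that arise under Assumptions \ref{a1} and \ref{a2}(b)--(d) with $\beta_0=b$ and $|\tau_t-b|\le K/2$ almost surely. Neither relevance nor any moment of $Y$ is required. Thus $\cP(b,0)$ is the hypothesis of a constant effect $b$, under which (c) and (d) are automatic, and $\cP(0,0)$ is the sharp null. The standard DID is the case $D=TZ$.

Define the signed residual $R(b)=s_{(T,Z)}(Y-bD)$, and let $P_j^b$ be its law in cell $j$.

\begin{prop}\label{p:mix}
(a) If $P\in\cP(b,K)$, there are variables $R_j\sim P_j^b$ on one probability space whose sum $S$ satisfies $|S|\le K$ and $ES=0$.

(b) A law $P$ with positive cell probabilities belongs to $\cP(b,0)$ if and only if there are $R_j\sim P_j^b$ with $\sum_jR_j=0$ almost surely.

(c) If $P\in\cP(b,K)$, then for all real numbers $u_j$ with $U=\sum_ju_j>0$,
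\begin{equation}\label{eq:key}
\sum_jE_j\min\big[U+K,\ \{u_j-R(b)\}_+\big]\ge U .
\end{equation}
\end{prop}

Without the cap $U+K$, inequality \eqref{eq:key} would follow from $\delta_Y=b\delta_D$. With the cap, it concerns bounded functions only, and is insensitive to events too rare to be sampled. The next proposition, which is the argument of \citet{BS}, shows that neither independence nor the restriction on effect heterogeneity can simply be dropped.

\begin{prop}\label{p:imp}
Fix $n$, $b$ and $\alpha$.

(a) Enlarge $\cP(b,0)$ by removing $\Delta$ from Assumption \ref{a2}(b) and requiring only $E(\Delta\mid Z)=E\Delta$. A level $\alpha$ test of this hypothesis has power at most $\alpha$ at every law with positive cell probabilities and $E|Y|<\infty$.

(b) A level $\alpha$ test of $\bigcup_K\cP(b,K)$ has power at most $\alpha$ at every law in $\bigcup_{\beta,K}\cP(\beta,K)$.
\end{prop}

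\section{Exact Tests and Confidence Intervals}
\label{sec:exact}

Let $R_{j1},\dots,R_{jn_j}$ be the observed values of $R(b)$ in cell $j$, and let $n_*=\min_jn_j$. If $n_*<2$ we never reject. Throughout, $0<\alpha\le0.1$ and $z_\alpha=\Phi^{-1}(1-\alpha)$.

\subsection{Reduction to bounded data}

Inequality \eqref{eq:key} requires a choice of the $u_j$. Small values make it slack, and large values make it hard to test. The following theorem allows us to use the sample maxima, with no allowance for their having been chosen from the data.

Put $u_j=\max_iR_{ji}$ and $U=\sum_ju_j$. Delete from each cell one observation that attains the maximum, breaking ties at random. Transform the others into
\[
G_{ji}=\min(U+K,\ u_j-R_{ji}),\qquad i=1,\dots,n_j-1.
\]

\begin{theorem}\label{t:red}
Let $P\in\cP(b,K)$. On an extension of the probability space there is a $\sigma$-field $\mathcal F$, determining the cell sizes and maxima, with the following property. Given $\mathcal F$, on the event $\{n_*\ge2,\,U>0\}$, the $G_{ji}$ are independent, lie in $[0,U+K]$, and are identically distributed within each cell, with means $\mu_j$ that satisfy $\sum_j\mu_j\ge U$.
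\end{theorem}

Hence any valid test of a one-sided hypothesis about a sum of bounded means gives a valid test of $\cP(b,K)$. The opposite direction is obtained by changing the sign of the residuals.

\subsection{A corrected Anderson--Rubin test}

Let $\bar R_j$ and $S_j^2$ be the sample mean and the unbiased sample variance in cell $j$, computed from all $n_j$ residuals. The test in the style of \citet{AR} compares
\[
\hat\delta(b)=\sum_j\bar R_j=\hat\delta_Y-b\hat\delta_D
\qquad\text{with}\qquad
\hat s(b)=\Big(\sum_jS_j^2/n_j\Big)^{1/2}.
\]
The largest absolute double difference that can be formed from four observations, one from each cell, is
\[
M(b)=\max\Big(\sum_j\max_iR_{ji},\ -\sum_j\min_iR_{ji}\Big).
\]
Define the threshold
\begin{equation}\label{eq:kappa}
\kappa_\alpha(b)=z_\alpha\hat s(b)+c_\alpha\frac{M(b)+K}{n_*},
\qquad c_\alpha=1+\frac2\alpha\sqrt{\log(1/\alpha)} .
\end{equation}

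\begin{theorem}\label{t:exact}
For every $n$ and every $P\in\cP(b,K)$, conditionally on the cell sizes,
\[
P\{\hat\delta(b)>\kappa_\alpha(b)\}\le\alpha,\qquad P\{\hat\delta(b)<-\kappa_\alpha(b)\}\le\alpha .
\]
Consequently $\mathcal C_n=\{b:|\hat\delta(b)|\le\kappa_{\alpha/2}(b)\}$ covers $\beta_0$ with probability at least $1-\alpha$ under every law in $\cP(\beta_0,K)$.
\end{theorem}

Two remarks concern the second term in \eqref{eq:kappa}. First, some correction is needed, however large the sample. Take $k$ observations per cell. Let $(R_j)$ be a uniformly random permutation of $(-3,1,1,1)$ with probability $1/k$, and zero otherwise. By Proposition \ref{p:mix}(b), this defines a law in $\cP(0,0)$. The numbers of observed residuals equal to $-3$ and to $1$ converge to independent Poisson variables with means $1$ and $3$. If the first is zero and the second is at least four, then $\hat\delta(0)/\hat s(0)\ge2$. The uncorrected two-sided 5\% test therefore has limiting size at least $e^{-1}(1-13e^{-3})>0.12$.

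Second, the constant $c_\alpha$ is crude: $c_{0.025}$ is about $155$. This comes from our elementary treatment of the bounded problem, and Theorem \ref{t:red} allows other treatments. \citet{VT} proved the following conjecture of Gaffke. If $V_1,\dots,V_m$ are independent and nonnegative with means at most one, and $(w_0,\dots,w_m)$ is uniform on the simplex, then $P_w(\sum_{i\ge1}w_iV_i\le1)$ is a valid $p$-value. To use it, take $K=0$ and $m=n_*-1$, and split the retained observations of each cell at random into $m$ nonempty blocks. Let $A_i$ be $U$ minus the sum over cells of the mean of $G$ in the $i$th block. On $\{U>0\}$, Theorem \ref{t:red} shows that $V_i=1+A_i/(3U)$ meets the conditions, so
\begin{equation}\label{eq:gaffke}
P_w\Big(\sum_{i=1}^mw_iA_i-3Uw_0\le0\Big)
\end{equation}
is an exact $p$-value; we set it to one if $U\le0$. This is the Bayesian bootstrap with one added observation at $-3U$, which moves its mean by about $3U/n_*$. None of our theorems relies on \eqref{eq:gaffke}.

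\subsection{Length of the confidence interval}

Put $\rho_n=n^{1/\nu-1}$ for $1\le\nu<2$, and $\rho_n=(\log n/n)^{1/2}$ for $\nu=2$.

\begin{theorem}\label{t:len}
Let Assumptions \ref{a1}--\ref{a2} hold, and compute $\mathcal C_n$ with any $K=K_n=o(\sqrt n)$.

(a) If $EY^2<\infty$, then with probability tending to one $\mathcal C_n$ is an interval with endpoints
\[
\hat\beta\pm z_{\alpha/2}\,\sigma/\sqrt n+o_p(n^{-1/2}).
\]

(b) If $\tau_0,\tau_1$ are bounded and $P(|Y|>y)=O(y^{-\nu})$ for some $1\le\nu\le2$, then $\sup_{b\in\mathcal C_n}|b-\beta_0|=O_p(\rho_n)$.
\end{theorem}

Part (a) does not require the bound $K$ to be correct. Thus $\mathcal C_n$ is exact when the bound holds, and asymptotically equivalent to the Wald interval in either case. Studentized permutation tests have the same two properties in two-sample problems \citep{CR}. In part (b), the procedure does not use $\nu$.

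\section{Optimality}
\label{sec:opt}

Joint mixability imposes infinitely many inequalities, so one might hope to improve on a statistic built from means. We show that this is impossible. The lower bounds hold at a fixed true law, and they apply to procedures that are required to be valid only for constant effects.

\begin{assumption}\label{a3}
(a) $\tau_0=\tau_1=\beta_0$. (b) Given $Z=z$, the pair $(Y_0^{(0)},Y_1^{(0)})$ has a positive continuous density $g_z$ on $\mathbb R^2$. (c) In each cell $j$, the sub-density $p_j$ of $R(\beta_0)$ on the event $\{D=1\}$ is continuously differentiable.
\end{assumption}

\subsection{Finite variance}

\begin{theorem}\label{t:eff}
Let $P$ satisfy Assumptions \ref{a1}--\ref{a3}, with $EY^2<\infty$ and $\int_{p_j>0}(p_j')^2/p_j<\infty$ for each $j$. Fix $h\ne0$. If $\phi_n$ is a level $\alpha$ test of $\cP(\beta_0+h/\sqrt n,0)$, then
\[
\limsup_{n\to\infty}E_P\phi_n\le\Phi(|h|/\sigma-z_\alpha).
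\]
The one-sided test of Theorem \ref{t:exact}, in the appropriate direction, attains this bound.
\end{theorem}

\citet{Ye} compute the efficiency bound in a nonparametric model for the observed data. Theorem \ref{t:eff} shows that, without covariates, the bound is unchanged when full independence and a constant effect are both imposed. For a standard IV, these two restrictions allow rank tests to outperform the comparison of means.

\subsection{Heavy tails}

\begin{theorem}\label{t:heavy}
Let $P$ satisfy Assumptions \ref{a1}--\ref{a3}. Suppose that, for some $0<\nu\le2$ and positive constants $c_0,C_0$,
\[
g_z(y)\ge c_0(1+\|y\|)^{-2-\nu}\quad(y\in\mathbb R^2),\qquad |p_j'(y)|\le C_0(1+|y|)^{-2-\nu}\quad(y\in\mathbb R).
\]
There are $\epsilon_0>0$ and $C<\infty$, depending only on $P$, such that the following hold for $|\epsilon|\le\epsilon_0$.

(a) If $\nu\le1$, then $P\in\cP(\beta_0+\epsilon,0)$. In particular, the effect is not identified.

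(b) If $1<\nu\le2$ and $n\ge2$, then every level $\alpha$ test of $\cP(\beta_0+\epsilon\rho_n,0)$ has power at most $\alpha+C|\epsilon|$ at $P$.
\end{theorem}

By part (b), every exact confidence set contains both $\beta_0$ and $\beta_0+\epsilon\rho_n$ with probability at least $1-2\alpha-C|\epsilon|$. This matches Theorem \ref{t:len}(b), including the logarithm at $\nu=2$.

For an example, let $Y_t^{(0)}=aZ+e_t$, where $(e_0,e_1)$ is bivariate Student with $\nu$ degrees of freedom and independent of $Z$. Let $D_t^{(z)}$ follow a logistic model in $(e_t,t,z,tz)$ with $\delta_D\ne0$, and let the effect be constant. The instrument has a direct effect and the exposure is confounded. The optimal order of the length of an exact interval is
\[
n^{-1/2}\ \ (\nu>2),\qquad (\log n/n)^{1/2}\ \ (\nu=2),\qquad n^{1/\nu-1}\ \ (1\le\nu<2),
\]
and $\mathcal C_n$ attains it in every case.

One instance of non-identification can be read from \citet{PRWW}, who show that $k\ge2$ standard Cauchy variables can have constant average $c$ exactly when $|c|\le\log(k-1)/\pi$. If $D=TZ$ and $Y-\beta_0D$ is standard Cauchy in each cell, Proposition \ref{p:mix}(b) then gives the identified set $\{b:|b-\beta_0|\le4\log3/\pi\}$ for a constant effect. Part (a) shows that non-identification needs neither that particular law nor equal distributions across cells.

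\section{Summary and Discussion}
\label{sec:disc}

In repeated cross-sections, independence of the instrument and the untreated trend makes nontrivial exact tests possible, whereas equality of mean trends does not. At the laws of Section \ref{sec:opt}, it does not improve on the first-order precision of the Wald estimator, and it does not secure identification when means fail to exist. An investigator who wants the precision of ranks for long-tailed outcomes needs either linked observations or a further assumption. The test of $b=0$ uses only $(T,Z,Y)$, so it also applies in the two-sample design of \citet{Ye}.

The closed-form test is conservative at moderate sample sizes. We have not found the best constant in \eqref{eq:kappa}, nor studied the power of \eqref{eq:gaffke} numerically. Our extension to covariates requires known cell probabilities and does not cover estimated ones.

\newpage
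\setcounter{section}{0}
\setcounter{equation}{0}
\setcounter{prop}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theprop}{S\arabic{prop}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Additional Results: Sensitivity Analysis and Covariates}
\label{sec:add}

Part (a) below exempts a fraction $\gamma$ of each cell from all assumptions. Part (b) allows weighting and regression adjustment with arbitrary working functions, which may be fitted on an independent sample.

\begin{prop}\label{p:ext}
(a) Suppose that the law of $(D,Y)$ in each cell is a mixture, with weights $1-\gamma$ and $\gamma$, of its law under one $P\in\cP(b,K)$ and an arbitrary law. Then Theorem \ref{t:exact} holds with $\kappa_\alpha(b)+\gamma M(b)$ in place of $\kappa_\alpha(b)$.

(b) Suppose that Assumptions \ref{a1} and \ref{a2}(b) hold given covariates $X$, that $\tau_0=\tau_1=b$, and that $\pi(t,z,x)=P(T=t,Z=z\mid X=x)\ge\pi_*>0$ is known. For fixed functions $w,m_1,m_2$, let
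\[
A=\frac{w(X)\,s_{(T,Z)}\{Y-bD-m_1(T,X)-m_2(Z,X)\}}{\pi(T,Z,X)},
\]
with sample mean $\bar A$ and unbiased sample variance $S_A^2$. Then for $n\ge2$,
\[
P\Big\{\bar A>z_\alpha\frac{S_A}{\sqrt n}+c_\alpha\frac{\max_i|A_i|}{n\pi_*}\Big\}\le\alpha .
\]
\end{prop}

\section{Technical Proofs}

\subsection{Proof of Proposition \ref{p:mix}}

(a) The vector $\Xi=(D_t^{(z)},\Delta,\tau_t:\ t,z=0,1)$ has the same law given $Z=0$ and given $Z=1$. Draw $\Xi$ from this law. Then, for each $z$, draw $L_z$ from the conditional law of $Y_0^{(0)}$ given $\Xi$ and $Z=z$. By Assumption \ref{a1},
\[
R_{tz}=s_{tz}\{L_z+t\Delta+D_t^{(z)}(\tau_t-b)\}
\]
has law $P_{tz}^b$. The terms in $L_0,L_1,\Delta$ cancel in the sum, leaving
\[
S=(D_1^{(1)}-D_1^{(0)})(\tau_1-b)-(D_0^{(1)}-D_0^{(0)})(\tau_0-b).
\]
Hence $|S|\le K$, and $ES=0$ by Assumptions \ref{a2}(c)--(d).

(b) Necessity is part (a). Conversely, given the $R_j$, draw $D_j$ from the conditional law of $D$ given $R(b)=R_j$ in cell $j$. Draw $(T,Z)$ from $(\pi_j)$ independently of all these variables, and set
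\[
D_t^{(z)}=D_{tz},\qquad Y_t^{(d)}=s_{tZ}R_{tZ}+bd .
\]
This reproduces $P$, satisfies Assumption \ref{a1}, and has $\tau_t=b$. The trend $\Delta$ is $R_{11}+R_{01}$ when $Z=1$ and $-R_{10}-R_{00}$ when $Z=0$. These two expressions are equal, so Assumption \ref{a2}(b) holds.

(c) In the coupling of part (a), since $S\ge-K$,
\[
\sum_j\min\{U+K,(u_j-R_j)_+\}\ \ge\ \min\Big\{U+K,\sum_j(u_j-R_j)_+\Big\}\ \ge\ \min(U+K,U-S)=U-S .
\]
Take expectations. \qed

\subsection{Proof of Proposition \ref{p:imp}}

It suffices to find, for each $\epsilon\in(0,1)$, a null law within total variation distance $\epsilon$ of the given law. The power is then at most $\alpha+n\epsilon$.

(a) In cell $(1,1)$, add $(b\delta_D-\delta_Y)/\epsilon$ to $Y$ with probability $\epsilon$. The new law has $\sum_jE_jR(b)=0$. Apply the construction in the proof of Proposition \ref{p:mix}(b) with independent $R_j$. It gives $E(\Delta\mid Z=1)=E(\Delta\mid Z=0)$, and meets the other requirements as before.

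(b) Let $I$ be Bernoulli$(\epsilon)$ and independent of all other variables. Add $(b-\beta)I/\epsilon$ to both $Y_0^{(1)}$ and $Y_1^{(1)}$. Assumptions \ref{a1} and \ref{a2}(b)--(d) are preserved, the effects remain bounded, and their mean becomes $b$. \qed

\subsection{Proof of Theorem \ref{t:red}}

Condition on the cell memberships. On an extension of the probability space, write $R_{ji}=q_j(V_{ji})$, where $q_j$ is the quantile function of $P_j^b$ and the $V_{ji}$ are independent and uniform on $(0,1)$. Put $v_j=\max_iV_{ji}$, so that $u_j=q_j(v_j)$. Delete the observation attaining $v_j$; this breaks ties among the residuals uniformly at random. Let $\mathcal F$ be generated by the memberships, the $v_j$ and the deleted indices.

Given $\mathcal F$, the remaining $V_{ji}$ are independent and uniform on $(0,v_j)$. This proves all assertions except the one about means. The function $x\mapsto\{u_j-q_j(x)\}_+$ vanishes for $x\ge v_j$, so on $\{U>0\}$,
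\begin{align*}
\mu_j&=\frac1{v_j}\int_0^1\min\big[U+K,\{u_j-q_j(x)\}_+\big]\,dx\\
&\ge\int\min\{U+K,(u_j-r)_+\}\,dP_j^b(r).
\end{align*}
Inequality \eqref{eq:key} holds for every deterministic $(u_j)$ with positive sum, and hence for the realized one. Summing over $j$ gives $\sum_j\mu_j\ge U$. \qed

\subsection{Proof of Theorem \ref{t:exact}}

We use the Berry--Esseen inequality in the form of \citet{Shev}. For independent centered variables $\xi_i$ whose sum has variance $\omega^2>0$, the distribution function of $\sum_i\xi_i/\omega$ differs from $\Phi$ by at most $0.56\sum_iE|\xi_i|^3/\omega^3$. Calibrating an interval for a bounded mean by a normal approximation bound is an established idea \citep[see][]{AM}. We need the following explicit version for several samples.

\begin{lemma}\label{l:bdd}
Consider at most four independent samples $(G_{ji})_{i\le m_j}$, each i.i.d.\ with values in $[0,H]$ and mean $\mu_j$. Let $m=\min_jm_j\ge1$ and
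\[
W=\sum_j(\mu_j-\bar G_j),\qquad \hat\omega^2=\sum_jm_j^{-2}\sum_i(G_{ji}-\bar G_j)^2 .
\]
Then $P\{W>z_\alpha\hat\omega+(c_\alpha-1)H/m\}\le\alpha$ for $0<\alpha\le0.1$.
\end{lemma}

\begin{proof}
The claim is trivial if $\var W=0$. Otherwise rescale so that $\var W=1$. Write $z=z_\alpha$, $L=\log(1/\alpha)$, $C=2\sqrt L/\alpha$, $h=H/m$ and $\bar\Phi=1-\Phi$. The summands $\xi_{ji}=(\mu_j-G_{ji})/m_j$ of $W$ satisfy $|\xi_{ji}|\le h$.

Suppose first that $h\ge\alpha$. Then $Ch\ge2\sqrt L$. Also $C\ge4L/3$, because $\alpha\sqrt L\le1$. By Bernstein's inequality,
\[
P(W>Ch)\le\exp\Big[-\Big\{\frac2{(Ch)^2}+\frac2{3C}\Big\}^{-1}\Big]\le e^{-L}=\alpha .
\]

Now suppose that $h<\alpha$. We have $\sqrt L\ge1.5$ and $1.28\le z\le\sqrt{2L}$. Mills' inequality gives $z\alpha\le\Phi'(z)\le0.18$. Hence $z/C\le\alpha/\sqrt2\le0.071$ and $z^2/C\le0.13$. Moreover, $1=\var W\le4H^2/(4m)=mh^2$, so $1/m\le h^2$ and $m>100$.

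Write $\hat\omega^2=V-B$, where $V=\sum\xi_{ji}^2$ and $B=\sum_j(\bar G_j-\mu_j)^2/m_j$. Then
\[
EV=1,\qquad \var V\le\sum E\xi_{ji}^4\le h^2,\qquad EB\le1/m\le h^2 .
\]
The unbiased sample variance of $k\ge3$ observations has variance at most $k^{-1}$ times the fourth central moment. Therefore $\var(\hat\omega^2)\le\sum E\xi_{ji}^4\le h^2$, and $E(\hat\omega^2-1)^2\le h^2+h^4$. Since $\sqrt x\ge1+(x-1)/2-(x-1)^2/2$ for $x\ge0$,
\[
\hat\omega\ge1+\frac{V-1}2-N,\qquad N=\frac{B+(\hat\omega^2-1)^2}2\ge0,\qquad EN\le1.01h^2 .
\]
Thus $W>z\hat\omega+Ch$ implies that either $zN>Ch/2$ or
\[
W':=W-z(V-1)/2>z+Ch/2 .
\]
By Markov's inequality, the first event has probability at most $2.02zh/C\le0.15h$.

For the second event, put $u=zh/2\le0.09$. The variable $W'$ is a sum of independent centered terms bounded by $h(1+u)$, and its standard deviation lies in $[1-u,1+u]$. Also
\[
\frac{z+Ch/2}{1+u}=z+\frac{(C-z^2)h}{2(1+u)}\ge z+0.39Ch .
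\]
By the Berry--Esseen inequality, the second event has probability at most
\[
\bar\Phi(z+0.39Ch)+0.56h\,\frac{1+u}{1-u}\le\bar\Phi(z+0.39Ch)+0.68h .
\]

It remains to show that $\bar\Phi(z+0.39Ch)+0.83h\le\alpha$ for $0\le h\le\alpha$. The left side is convex in $h$ and equals $\alpha$ at $h=0$. At $h=\alpha$ we have $0.39Ch=0.78\sqrt L\ge1.17$. The inequality $\bar\Phi(z+y)\le\bar\Phi(z)e^{-zy-y^2/2}$ for $y\ge0$ then bounds the left side by $0.12\alpha+0.83\alpha<\alpha$.
\end{proof}

We now prove the theorem, suppressing $b$. If $U\le0$, then $\hat\delta\le U\le0$ and the upper-tailed test does not reject. Suppose $U>0$, and condition on $\mathcal F$. We apply Lemma \ref{l:bdd} with $H=U+K\le M+K$, $m_j=n_j-1$ and $m=n_*-1$. Put $\lambda=n_*/m=1+1/m$.

The deleted observation equals $u_j$, so $\bar G_j\le(n_j/m_j)(u_j-\bar R_j)\le\lambda(u_j-\bar R_j)$. By Theorem \ref{t:red},
\begin{equation}\label{eq:W}
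W\ge U-\lambda(U-\hat\delta)=\lambda\hat\delta-U/m .
\end{equation}
A sum of squares about the mean cannot increase when an observation is deleted or when a $1$-Lipschitz map is applied. Hence $\hat\omega^2\le\sum_jS_j^2/m_j\le\lambda\hat s^2$, and so $\hat\omega\le\lambda\hat s$. If $\hat\delta>\kappa_\alpha$, then \eqref{eq:W} gives
\[
W>z_\alpha\hat\omega+c_\alpha H/m-U/m\ge z_\alpha\hat\omega+(c_\alpha-1)H/m,
\]
which has conditional probability at most $\alpha$.

The conclusion of Proposition \ref{p:mix}(a) is unchanged when all residuals change sign, and so are $\hat s$ and $M$. This gives the lower tail. \qed

\subsection{Proof of Theorem \ref{t:len}}

Write $\kappa=\kappa_{\alpha/2}$. Both $\hat s$ and $M$ are seminorms of the vector of residuals. At the vector of signed exposures they are at most $(n_*-1)^{-1/2}$ and $2$. Therefore $\kappa$ is Lipschitz in $b$, with a constant $l_n=O_p(n^{-1/2})$.

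We have $\mathcal C_n=\{b:|\hat\delta_D||b-\hat\beta|\le\kappa(b)\}$. With probability tending to one, $|\hat\delta_D|>l_n$. In that case $\mathcal C_n$ is an interval containing $\hat\beta$, and the distance from $\hat\beta$ to either endpoint lies between $\kappa(\hat\beta)/(|\hat\delta_D|+l_n)$ and $\kappa(\hat\beta)/(|\hat\delta_D|-l_n)$. Each distance thus equals
\begin{equation}\label{eq:half}
\{1+o_p(1)\}\,\big\{\kappa(\beta_0)+O_p(n^{-1/2})|\hat\beta-\beta_0|\big\}\big/|\delta_D| .
\end{equation}

(a) With a finite second moment, $\hat\beta\to\beta_0$ and $\sqrt n\,\hat s(\beta_0)\to|\delta_D|\sigma$ in probability, and $M(\beta_0)=o_p(\sqrt n)$. Substitute these into \eqref{eq:half}.

(b) Write $R=R(\beta_0)$. The tail condition gives $\max|R_{ji}|=O_p(n^{1/\nu})$, and also $E\min(R^2,A^2n^{2/\nu})=O(n\rho_n^2)$ for each fixed $A$. By Markov's inequality, $\sum R_{ji}^2=O_p(n^2\rho_n^2)$. Hence $\hat s(\beta_0)$, $M(\beta_0)/n_*$ and $\kappa(\beta_0)$ are all $O_p(\rho_n)$.

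Next apply Theorem \ref{t:exact}, with a correct bound on the heterogeneity and an arbitrarily small fixed level. It shows that $\hat\delta(\beta_0)=O_p(\rho_n)$. So $\hat\beta-\beta_0=\hat\delta(\beta_0)/\hat\delta_D=O_p(\rho_n)$, and \eqref{eq:half} completes the proof. \qed

\subsection{Proof of Theorem \ref{t:eff}}

Write $R=R(\beta_0)$, which equals $s_{(T,Z)}Y_T^{(0)}$. Number the cells $1,\dots,4$ when convenient, and let $\mathbb H=\{x\in\mathbb R^4:\sum_jx_j=0\}$, with coordinates $(x_1,x_2,x_3)$.

\emph{A coupling with full support.} Draw $\Delta$ from its law. Given $\Delta$, draw $L_0$ and $L_1$ independently, with $L_z$ distributed as $Y_0^{(0)}$ given $\Delta$ and $Z=z$. Put
\begin{equation}\label{eq:param}
R_{tz}=s_{tz}(L_z+t\Delta).
\end{equation}
This is a linear bijection from $\mathbb R^3$ to $\mathbb H$. By Assumption \ref{a3}(b), the vector $(R_j)$ has an almost everywhere positive density on $\mathbb H$. Given this vector, draw the $D_j$ independently, each from the law of $D$ given $R=R_j$ in cell $j$. Let $\Gamma$ be the joint law of the four pairs $(D_j,R_j)$.

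\emph{Scores obtained by tilting the coupling.} Let $\mathcal H$ be the Hilbert space of quadruples $a=(a_j(D,R))$ with $E_ja_j=0$, under the inner product $(a,e)=\sum_j\pi_jE_j(a_je_j)$. Let $\mathcal A$ be the subspace of quadruples $a_j=E_\Gamma(g\mid D_j,R_j)$, where $g$ is bounded and $E_\Gamma g=0$. Put $\varphi_j=(R-E_jR)/\pi_j$, so that $\|\varphi\|=|\delta_D|\sigma$. We claim that the closure of $\mathcal A$ contains $\varphi^\perp$.

Let $e\perp\mathcal A$. Then $\sum_j\pi_je_j(D_j,R_j)$ has mean zero and is uncorrelated with every bounded $g$, so it vanishes $\Gamma$-almost surely. Its conditional variance given the four residuals is the sum of the conditional variances of its terms. Hence $\pi_je_j=k_j(R_j)$ almost surely, for some functions $k_j$, and
\[
k_1(x_1)+k_2(x_2)+k_3(x_3)+k_4(-x_1-x_2-x_3)=0\quad\text{for almost every }x .
\]
By Assumption \ref{a3}(b), the density of $R_j$ is locally bounded below, so $k_j$ is locally integrable. Applying $(\partial_1-\partial_2)(\partial_1-\partial_3)$ in the sense of distributions gives $k_1''=0$. By symmetry every $k_j$ is affine, and the equation forces a common slope. Since the $e_j$ are centered, $e$ is a multiple of $\varphi$. This proves the claim.

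\emph{Least favorable submodels.} Fix $a\in\mathcal A$, arising from $g$. Let $f_j(d,r)$ be the density of $(D,R)$ in cell $j$, so that $f_j(1,\cdot)=p_j$. For small $\eta$, let $Q_\eta$ have the same cell probabilities as $P$, and let $(D,R)$ have density
\[
\{(1+\eta a_j)f_j\}(d,\ r-\eta s_jd)
\]
in cell $j$. Since $R(\beta_0+\eta)=R-\eta s_jD$, the cell laws of $(D,R(\beta_0+\eta))$ under $Q_\eta$ are the marginals of $(1+\eta g)\Gamma$. By Proposition \ref{p:mix}(b), $Q_\eta\in\cP(\beta_0+\eta,0)$.

Finite Fisher information means that $\sqrt{p_j}$ has a square integrable weak derivative. Because $a_j$ is bounded and translation is continuous in $L_2$, the path $Q_\eta$ is differentiable in quadratic mean at $Q_0=P$. Its score is $a+\ell$, where $\ell_j(d,r)=-s_jd\,p_j'(r)/p_j(r)$. The function $rp_j'(r)$ is integrable by the Cauchy--Schwarz inequality, and integration by parts gives
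\[
(\ell,\varphi)=-\sum_js_j\int(r-E_jR)\,p_j'(r)\,dr=\sum_js_j\int p_j=\delta_D .
\]
By the claim, $\inf_{a\in\mathcal A}\|a+\ell\|\le|(\ell,\varphi)|/\|\varphi\|=1/\sigma$.

Under $P$, the log likelihood ratio of $Q_{h/\sqrt n}^n$ to $P^n$ converges in distribution to $N(-v^2/2,v^2)$, with $v=|h|\,\|a+\ell\|$ \citep[Theorem 7.2]{vdV}. The test $\phi_n$ has level $\alpha$ at $Q_{h/\sqrt n}$, so the Neyman--Pearson lemma gives $\limsup E_P\phi_n\le\Phi(v-z_\alpha)$. Take the infimum over $a$.

Finally, at $b=\beta_0+h/\sqrt n$, the statistic $\sqrt n\,\hat\delta(b)$ converges in distribution to $N(-h\delta_D,\delta_D^2\sigma^2)$. By the proof of Theorem \ref{t:len}, $\sqrt n\,\kappa_\alpha(b)\to z_\alpha|\delta_D|\sigma$ in probability. So the bound is attained. \qed

\subsection{Proof of Theorem \ref{t:heavy}}

Write $\br x=(1+\|x\|^2)^{1/2}$. Let $\Lambda$ be the finite measure on $\mathbb H$ with density $\br x^{-3-\nu}$. The constants $c,C$ are positive, do not depend on $n$ or on the size of the perturbation, and may change from line to line. The following lemma changes one marginal of a measure on $\mathbb H$ while leaving the other three fixed.

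\begin{lemma}\label{l:pert}
Let $F\in C^2(\mathbb R)$ satisfy $|F^{(k)}(y)|\le\theta\br y^{1-\nu-k}$ for $k=0,1,2$. For each $j$ there is a signed measure $\zeta$ on $\mathbb H$, with $|\zeta|\le C\theta\Lambda$, whose $j$th marginal has density $F''$ and whose other three marginals are zero. The constant $C$ depends only on $\nu$.
\end{lemma}

\begin{proof}
By symmetry take $j=1$. Fix a smooth probability density $\omega$ supported in $[-1,1]^2$, and put
\[
\psi(x)=F(x_1)\,\br{x_1}^{-2}\,\omega\big(x_2/\br{x_1},\,x_3/\br{x_1}\big).
\]
On the support of $\psi$, the quantities $\br x$ and $\br{x_1}$ are comparable. By the product rule, the derivatives of $\psi$ of order $k\le2$ are bounded by $C\theta\br x^{-1-\nu-k}$. Let $\zeta$ have density $(\partial_1-\partial_2)(\partial_1-\partial_3)\psi$. Then $|\zeta|\le C\theta\Lambda$.

Along the direction $(1,-1,0)$, both $x_3$ and $x_4$ are constant, and the density of $\zeta$ is the derivative of a function that vanishes at infinity. By Fubini's theorem, the third and fourth marginals are zero. The direction $(1,0,-1)$ shows in the same way that the second marginal is zero. On integrating over $(x_2,x_3)$, every term containing $\partial_2$ or $\partial_3$ disappears, leaving $\partial_1^2\int\psi\,dx_2\,dx_3=F''(x_1)$.
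\end{proof}

\emph{Step 1: a coupling that dominates a multiple of $\Lambda$.} Let $f_j$ now denote the density of $R=R(\beta_0)$ in cell $j$. Use the coordinates $(L_0,L_1,\Delta)$ on $\mathbb H$ given by \eqref{eq:param}. The marginal $\Lambda_z$ of $\Lambda$ in the coordinates $(L_z,\Delta)$ has density at most $C\br{\cdot}^{-2-\nu}$. Let $\Gamma_z$ be the law of $(Y_0^{(0)},\Delta)$ given $Z=z$.

By the lower bound on $g_z$, there is $c_1>0$ such that $\Gamma_z-c_1\Lambda_z\ge0$ for $z=0,1$. These two measures have the same $\Delta$-marginal. So they are marginals of one nonnegative measure on $\mathbb H$, obtained by making $L_0$ and $L_1$ conditionally independent given $\Delta$. Adding $c_1\Lambda$ gives a probability measure $\Gamma\ge c_1\Lambda$ on $\mathbb H$ with marginal densities $f_j$. In particular, $f_j(y)\ge c\br y^{-1-\nu}$ almost everywhere.

Adding to $\Gamma$ four measures from Lemma \ref{l:pert}, each of total mass zero, we obtain $\theta_0>0$ with the following property:
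\begin{equation}\label{eq:room}
\begin{gathered}
\text{if }|F_j^{(k)}(y)|\le\theta_0\br y^{1-\nu-k}\text{ for all }j,\ y\text{ and }k\le2,\text{ then}\\
\text{the }f_j+F_j''\text{ are the marginal densities of a probability measure on }\mathbb H .
\end{gathered}
\end{equation}

\emph{Step 2: changing the hypothesized effect.} Let $|\eta|\le1$. Under $P$, the density of $R(\beta_0+\eta)$ in cell $j$ is
\[
f_{j,\eta}(y)=f_j(y)+p_j(y+s_j\eta)-p_j(y)=f_j(y)+F_j''(y),
\]
where
\[
F_j(y)=\int_0^{s_j\eta}\int_{-\infty}^{y+u}p_j(r)\,dr\,du .
\]
Since $p_j$ and $p_j'$ are integrable, $p_j$ vanishes at infinity. Integrating the bound on $p_j'$ gives $p_j(y)\le C\br y^{-1-\nu}$. Therefore
\begin{equation}\label{eq:F}
|F_j(y)|\le|\eta|,\qquad |F_j^{(k)}(y)|\le C|\eta|\br y^{-k-\nu}\quad(k=1,2).
\end{equation}
If $\nu\le1$, then \eqref{eq:F} implies the hypothesis of \eqref{eq:room} for all small $\eta$. Proposition \ref{p:mix}(b) gives $P\in\cP(\beta_0+\eta,0)$, which proves (a).

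\emph{Step 3: a nearby null law when $\nu>1$.} Now $F_j$ need not decay as \eqref{eq:room} requires, so we cut it off. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. Define
\[
\begin{array}{lllll}
\nu<2: & \chi(y)=\chi_0(|y|/n^{1/\nu}), & a_n=n^{1/\nu}, & A_n=2n^{1/\nu}, & \theta_n=1;\\[3pt]
\nu=2: & \chi(y)=\chi_0(8\log|y|/\log n), & a_n=n^{1/8}, & A_n=n^{1/4}, & \theta_n=1/\log n .
\end{array}
\]
In both cases $\chi=1$ for $|y|\le a_n$ and $\chi=0$ for $|y|\ge A_n$. Moreover, $|\chi^{(k)}(y)|\le C\theta_n\br y^{-k}$ for $k=1,2$, and $\rho_nA_n^{\nu-1}\le2$.

Take $\eta=\epsilon\rho_n$. By \eqref{eq:F}, for $k\le2$,
\[
|(\chi F_j)^{(k)}(y)|\le C|\eta|\br y^{-k}I(|y|\le A_n)\le C|\eta|A_n^{\nu-1}\br y^{1-\nu-k}\le C|\epsilon|\br y^{1-\nu-k}.
\]
If $\epsilon_0$ is small, \eqref{eq:room} shows that the functions $\tilde f_j=f_j+(\chi F_j)''$ are densities that admit a coupling with sum zero. Define $Q$ by giving $R(\beta_0+\eta)$ the density $\tilde f_j$ in cell $j$. Keep from $P$ the cell probabilities and, in each cell, the conditional law of $D$ given $R(\beta_0+\eta)$. By Proposition \ref{p:mix}(b), $Q\in\cP(\beta_0+\eta,0)$.

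\emph{Step 4: the distance from $Q$ to $P$.} For small $\epsilon_0$, Step 1 and \eqref{eq:F} give $f_{j,\eta}(y)\ge c\br y^{-1-\nu}$. The difference $\tilde f_j-f_{j,\eta}=\{(\chi-1)F_j\}''$ is bounded in absolute value by
\[
C|\eta|\big\{\theta_n\br y^{-2}I(a_n\le|y|\le A_n)+\br y^{-2-\nu}I(|y|\ge a_n)\big\}.
\]
The chi-squared divergence of $Q$ from $P$ is therefore
\[
d=\sum_j\pi_j\int\frac{(\tilde f_j-f_{j,\eta})^2}{f_{j,\eta}}
\le C\eta^2\Big(\theta_n^2\int_{a_n}^{A_n}y^{\nu-3}\,dy+a_n^{-2-\nu}\Big).
\]
The last factor is $O(n^{1-2/\nu})$ for $\nu<2$ and $O(1/\log n)$ for $\nu=2$. In both cases $d\le C\epsilon^2/n$. The total variation distance between $P^n$ and $Q^n$ is at most $\frac12\{(1+d)^n-1\}^{1/2}\le C|\epsilon|$. A test with level $\alpha$ at $Q$ thus has power at most $\alpha+C|\epsilon|$ at $P$, which proves (b). \qed

\subsection{Proof of Proposition \ref{p:ext}}

The proofs of Theorems \ref{t:red} and \ref{t:exact} use the model only through \eqref{eq:key} and its version with the signs reversed.

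(a) The integrands in \eqref{eq:key} are nonnegative, so under the mixture it holds with right side $(1-\gamma)U$. This subtracts $\gamma U$ from the right side of \eqref{eq:W}. Since $\lambda\gamma M\ge\gamma U$, the enlarged threshold compensates for it.

(b) Fix $X=x$, write $\pi_j=\pi(t,z,x)$, and apply Proposition \ref{p:mix}(a) conditionally. The function $m_1(t,x)+m_2(z,x)$ has zero double difference. So the four conditional cell laws of $A$ have a coupling $(A_j)$ with $\sum_j\pi_jA_j=0$. For $u>0$,
\[
\sum_j\pi_j\min\{u/\pi_*,(u-A_j)_+\}\ge u .
\]
Indeed, if some term is capped, it alone contributes at least $u$. If none is capped, the sum is at least $\sum_j\pi_j(u-A_j)=u$. Taking expectations and averaging over $X$ gives $E\min\{u/\pi_*,(u-A)_+\}\ge u$. The proofs of Theorems \ref{t:red} and \ref{t:exact} now apply to the single sample $A_1,\dots,A_n$, with $U=\max_iA_i$ and with the cap $H=U/\pi_*\ge U$ in place of $U+K$. \qed

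\end{document}
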